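\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{\bf Large Scale Partial Correlation Screening:\\
A Short Proof of the Poisson Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error control in large-scale screening rests on the distribution of the number of
discoveries. For the partial correlation screening method PARSEC, the main theorem
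of Neo, Radchenko and Rajaratnam states that this number is approximately Poisson
when the sample size is fixed and the number of features diverges. We give a short
proof. Under the hypotheses of the theorem, PARSEC and marginal correlation
screening select exactly the same pairs with probability tending to one, so one
count at one screening level suffices. The only result quoted is the textbook bound
for the Poisson Stein equation. The argument also gives convergence in total
variation, under weaker growth conditions. We state the theorem's density assumption
in the form in which the original proof uses it, as a condition on the scores, and
show that a bound on the density of the raw data is not enough.
\end{abstract}

\section{Introduction}

When many features are observed on few samples, some pairs look strongly associated
by chance. To choose a screening level one must know how many such pairs to expect,
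and how much their number fluctuates. We consider this question for a fixed sample
size~$n$ and a diverging number of features~$p$.

Hero and Rajaratnam~\cite{HR11} obtained a Poisson limit in this regime for marginal
correlations, by representing the features as points on a sphere. In~\cite{HR12}
they treated partial correlations computed from a generalized inverse. Wei et
al.~\cite{WRH} later gave compound Poisson approximations for both kinds of graph,
relating the second to the first geometrically. Neo et al.~\cite{NRR} introduced
PARSEC, which estimates scaled partial correlations by regressing each feature on
the others. Their main result \cite[Theorem~1]{NRR} gives the expected number of
PARSEC discoveries and a Poisson approximation whose rate may diverge.

The proof in~\cite{NRR}, which is the only one we know of, brackets the PARSEC count
between marginal counts at two shifted levels. For each of these it imports a Poisson
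approximation from the proof of \cite[Proposition~1]{HR11}. It then compares the two
means with the PARSEC mean, and passes between Poisson laws by an inequality of Adell
and Lekuona~\cite{AL}. The formula for the mean uses a further estimate
from~\cite{HR12}.

In this paper we dispense with the two shifted counts and with all three imported
estimates. The key is to measure angles rather than inner products. If the normalized
Gram matrix of the scores is within $\delta$ of the identity, PARSEC changes each
angle by $O(\delta)$. At level $\rho$ this affects a fraction
$O(\delta/\sqrt{1-\rho})$ of the discoveries, whereas the bound obtained from inner
products is $O(\delta/(1-\rho))$. The smaller fraction is the product of two error
terms that the theorem already assumes to be small, and as a result \emph{no}
discovery is affected. The remaining marginal count is handled by a few lines of
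Chen's method~\cite{Chen}.

Section~\ref{sec:method} describes PARSEC in terms of angles, and
Section~\ref{sec:theory} states the assumptions and results. The proofs are in
Appendix~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

Fix $n\ge3$, put $d=n-1$, and let $p>n$. The $n\times p$ data matrix $\mathbb{X}$ is
\emph{vector-elliptical} if its density is a function of
$\operatorname{tr}[(\mathbb{X}-\mathbf{1}\boldsymbol{\mu}^\top)\mathbf{\Sigma}^{-1}
(\mathbb{X}-\mathbf{1}\boldsymbol{\mu}^\top)^\top]$, with $\mathbf{\Sigma}$ positive
definite. Center the $j$-th column, scale it to unit length, and express it in a
fixed orthonormal basis of $\mathbf{1}^\perp$. The result is the U-score $\bU_j$, a
point of the unit sphere $S_{n-2}\subset\mathbb{R}^d$. We write
$\mU=[\bU_1,\dots,\bU_p]$; the sample correlations are the products
$\bU_j^\top\bU_k$.

The law of $\mU$ is invariant under orthogonal maps of $\mathbb{R}^d$. Hence each
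$\bU_j$ has the uniform distribution $\nu$ on the sphere, and
$E[\mU\mU^\top]=(p/d)\bI$. All densities of scores are taken with respect to products
of~$\nu$.

\subsection{The PARSEC method in terms of angles}

The partial U-scores and the PARSEC estimates of~\cite{NRR} can be written as
\[
\tilde\bU^{-j}_k=\frac{\bG_j^{-1}\bU_k}{\|\bG_j^{-1}\bU_k\|},\qquad
H_{jk}=\bU_j^\top\tilde\bU^{-j}_k,\qquad\text{where}\quad
\bG_j=\frac dp\sum_{i\ne j}\bU_i\bU_i^\top .
\]
Each $\bG_j$ is almost surely invertible because $\mathbb{X}$ has a density.

Let $\theta(\bx,\by)\in[0,\pi/2]$ be the angle between the lines spanned by $\bx$ and
$\by$; this is a metric on lines. Throughout, $\alpha=\{j,k\}$ denotes a pair with
$j<k$, and $\avg_\alpha$ is the average over all $\binom p2$ pairs. For a screening
level $\rho_p\in(0,1)$, set
\[
r=\arccos\rho_p\asymp\sqrt{1-\rho_p},\qquad
\theta_\alpha=\theta(\bU_j,\bU_k),\qquad
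\tilde\theta_\alpha=\theta(\bU_j,\bG_j^{-1}\bU_k).
\]
The pair $\alpha$ is a PARSEC discovery if $|H_{jk}|>\rho_p$, that is, if
$\tilde\theta_\alpha<r$. It is a marginal discovery if $\theta_\alpha<r$. We denote
the numbers of such pairs by $N_{\rho_p}$ and $W$, respectively.

\section{Theoretical properties of PARSEC}\label{sec:theory}

\subsection{Preliminaries}

The spherical cap probability and the null rate are
\[
P_0=a_n\int_{\rho_p}^1(1-u^2)^{(n-4)/2}du,\qquad
a_n=\frac{2\Gamma([n-1]/2)}{\sqrt\pi\,\Gamma([n-2]/2)},\qquad
\eta_p=\binom p2P_0 .
\]
Let $f_\alpha=f_{jk}$ be the density of $(\bU_j,\bU_k)$, and let $\tilde f_\alpha$ be
that of $(\bU_j,\tilde\bU_k^{-j})$. In our normalization, the constant
$J\big(\overline{f_{\bU_\bullet,\tilde\bU^\bullet_{*-\bullet}}}\big)$ of~\cite{NRR} is
\[
J_p=\avg_\alpha\int\tfrac12\big[\tilde f_\alpha(\bv,\bv)+\tilde f_\alpha(-\bv,\bv)\big]
\,\nu(d\bv).
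\]
Given $l\in[p]=\{1,\dots,p\}$, form $A_\alpha\subset[p]$ by removing $j$, $k$ and the
(at most) $l$ nearest neighbors of each in population correlation. We use only that
$A_\alpha$ is nonrandom, is disjoint from $\alpha$, and omits at most $2l+2\le4l$
indices. Let $f_{\alpha|A_\alpha}$ be the conditional density of $(\bU_j,\bU_k)$ given
$\bU_{A_\alpha}=(\bU_i)_{i\in A_\alpha}$. The average weak dependency coefficient
of~\cite{HR11} (see also \cite[equation~(15)]{FWH}) is
\[
\|\Delta_{p,l}\|_1=\avg_\alpha\Delta_\alpha,\qquad
\Delta_\alpha=\big\|(f_{\alpha|A_\alpha}-f_\alpha)/f_\alpha\big\|_\infty .
\]
The two assumptions are as follows.
\begin{itemize}
\item[A1.] $\mathbb{X}$ is vector-elliptical, and there is a constant $K$, not
depending on $p$, such that (a)~each $\tilde f_\alpha(\bu,\bv)$ is $K$-Lipschitz in
$\bu$, and (b)~any four distinct U-scores have joint density at most $K$.
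\item[A2.] Each entry of $\mU\mU^\top-E[\mU\mU^\top]$ is $O_p(s_p)$, for a sequence
$s_p=o(p)$.
\end{itemize}
In~\cite{NRR}, A1 is worded as asking for a differentiable density bounded uniformly
in~$p$. Conditions (a) and (b) are what the proof there takes from this wording.
Condition~(a) makes its mean value estimate uniform over pairs, and (b) is part of the
hypothesis of \cite[Proposition~1]{HR11}. Result~3 below shows that the wording cannot
be read as a condition on the density of $\mathbb{X}$ alone.

\subsection{Theoretical Results}

\paragraph{Result 1.} The first result is Theorem~1 of~\cite{NRR}, with its conclusion
strengthened to the total variation distance $\dtv$.

\begin{theorem}\label{thm:main}
Let $\delta_p=(s_p+1)/p$. Under A1,
\begin{equation}\label{eq:mean}
E[N_{\rho_p}]=\eta_pJ_p+O\big(\eta_p\sqrt{1-\rho_p}\big).
\end{equation}
Let $N_p^*$ be Poisson with mean $\eta_pJ_p$. Suppose in addition that A2 holds, that
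$\delta_p=o(1-\rho_p)$, and that for some $l_p\in[p]$,
\begin{equation}\label{eq:hyp}
\eta_p\Big[\eta_p(l_p/p)^2+\|\Delta_{p,l_p}\|_1
+\frac{\sqrt{1-\rho_p}+\delta_p(1-\rho_p)^{-1}}{(1+\eta_pJ_p)^{1/2}}\Big]=o(1).
\end{equation}
Then
\[
\sup_{k\ge0}\big|P(N_{\rho_p}>k)-P(N_p^*>k)\big|\le\dtv(N_{\rho_p},N_p^*)=o(1).
\]
\end{theorem}

\begin{remark}
The further hypothesis $(p-1)P_0\le1$ of~\cite{NRR} is not used.
\end{remark}

\paragraph{Result 2.} The Poisson approximation follows from three separate facts: the
two screens agree, the marginal count is nearly Poisson, and $J_p$ is close to one.

\begin{theorem}\label{thm:parts}
Assume A1, let $l_p\in[p]$, and put $\kappa_p=l_p/p+\|\Delta_{p,l_p}\|_1$.
\begin{itemize}
\item[(i)] If A2 holds and $(1+\eta_p)\delta_p=o(\sqrt{1-\rho_p})$, then the sets of
PARSEC discoveries and marginal discoveries are equal with probability tending to one.
\item[(ii)] $\dtv(W,\Po_{\eta_p})=O(\eta_p\kappa_p)$, where $\Po_\eta$ is the Poisson
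law with mean $\eta$.
\item[(iii)] $J_p=1+O(\sqrt{\kappa_p})$.
\end{itemize}
\end{theorem}

\begin{remark}
The growth conditions of Theorem~\ref{thm:main} enter only through their consequences
\begin{equation}\label{eq:weak}
\eta_p\kappa_p=o(1),\qquad(1+\eta_p)\delta_p=o\big(\sqrt{1-\rho_p}\big).
\end{equation}
Under these weaker conditions the Poisson rate may be taken to be either $\eta_pJ_p$
or the known quantity $\eta_p$.
\end{remark}

\begin{remark}
Part (iii) is needed only to change the rate from $\eta_p$ to $\eta_pJ_p$. The
corresponding step of~\cite{NRR} takes expectations in the bracket for $N_{\rho_p}$.
With nonrandom shifts, that bracket holds only with high probability, so the step
requires a bound on the contribution of the exceptional event. Our proof of (iii)
accounts for its exceptional event.
\end{remark}

\paragraph{Result 3.} The last result concerns the meaning of A1 and plays no part in
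the proofs of the theorems.

\begin{proposition}\label{prop:A1}
(i) Formula~\eqref{eq:mean} can fail if (a) and (b) are replaced by the requirement
that the density of $\mathbb{X}$ be differentiable and bounded uniformly in~$p$.
(ii) A vector-elliptical $\mathbb{X}$ satisfies A1 whenever the variance inflation
factors $\mathbf{\Sigma}_{jj}(\mathbf{\Sigma}^{-1})_{jj}$ are bounded uniformly in $j$
and~$p$.
\end{proposition}

\section{Conclusion}

In the regime of Theorem~\ref{thm:main}, the number of PARSEC discoveries is
approximately Poisson because the discoveries are, with high probability, those of
marginal screening. This is an asymptotic statement under weak dependence. An
explanation of the finite-sample gains reported in~\cite{NRR} would require an analysis
outside this regime.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{sec:proofs}

\subsection{Additional notation and elementary bounds}

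We drop the subscript $p$ from $\rho,\eta,\delta,\kappa,l,J$ and $N^*$. Matrix norms are
operator norms. In the proofs of the two theorems, the constants in $O(\cdot)$ depend
only on $n$ and~$K$.

\paragraph{Caps.} For $t\ge0$ and any $\bv\ne0$, let
$c(t)=\nu\{\bu:\theta(\bu,\bv)<t\}=a_n\int_0^{\min(t,\pi/2)}\sin^{n-3}x\,dx$. Then
$c(r)=P_0$, and for $0<h\le t\le\pi/2$,
\begin{equation}\label{eq:cap}
c(t)\asymp t^{n-2},\qquad c(t+h)-c(t-h)=O\big(c(t)\,h/t\big).
\end{equation}
For a unit vector $\bv$, the set $\{\bu:\theta(\bu,\bv)<t\}$ consists of two caps of
measure $c(t)/2$, centered at $\pm\bv$. By A1(a), on each cap
$\tilde f_\alpha(\cdot,\bv)$ is within $Kt$ of its value at the center. Integration
gives
\begin{equation}\label{eq:anyscale}
\avg_\alpha P(\tilde\theta_\alpha<t)=c(t)\,[J+O(t)],\qquad0<t\le\pi/2 .
\end{equation}
Taking $t=\pi/2$ shows that $J=O(1)$.

\paragraph{Angles.} For invertible matrices $\mathbf{A},\mathbf{B}$ and $\bu\ne0$,
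\begin{equation}\label{eq:angle}
\theta(\mathbf{A}^{-1}\bu,\mathbf{B}^{-1}\bu)\le2\|\mathbf{B}^{-1}\|\,\|\mathbf{A}-\mathbf{B}\|.
\end{equation}
Indeed, $\bx=\mathbf{A}^{-1}\bu$ and $\by=\mathbf{B}^{-1}\bu$ satisfy
$\by-\bx=\mathbf{B}^{-1}(\mathbf{A}-\mathbf{B})\bx$, and
$\sin\theta(\bx,\by)\le\|\by-\bx\|/\|\bx\|$. With $\mathbf{A}=\bG_j$ and
$\mathbf{B}=\bI$ we obtain, for every $\alpha$,
\begin{equation}\label{eq:D}
|\tilde\theta_\alpha-\theta_\alpha|\le2D,\qquad\text{where}\quad
D=\max_j\|\bG_j-\bI\|\le\Big\|\frac dp\,\mU\mU^\top-\bI\Big\|+\frac dp .
\end{equation}

\paragraph{Conditional uniformity.} Put
$\varepsilon_\alpha=\|f_{\alpha|A_\alpha}-1\|_\infty$. Then
\begin{equation}\label{eq:eps}
\avg_\alpha\varepsilon_\alpha=O(\kappa).
\end{equation}
To see this, let $j$ be either element of $\alpha$. The joint density of
$(\bU_i)_{i\in\alpha}$ and $\bU_{A_\alpha}$ is within a factor $1\pm\Delta_\alpha$ of
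the product of their densities. Since single scores are uniform, integrating out gives
$\|f_{ji}-1\|_\infty\le\Delta_\alpha$ for $i\in A_\alpha$. For the at most $4l$ other
indices $i\neq j$, A1(b) bounds this norm by $K$. So its average over $i\ne j$ is at
most $\Delta_\alpha+O(l/p)$. Averaging over $\alpha$ and its two elements yields
$\avg_\alpha\|f_\alpha-1\|_\infty=O(\kappa)$. Finally,
$\varepsilon_\alpha\le K\Delta_\alpha+\|f_\alpha-1\|_\infty$.

\paragraph{The Stein equation.} We quote one standard fact
\cite[Lemmas~4.2 and~4.4]{Ross}. For every $\eta>0$ and $B\subset\{0,1,\dots\}$ there
is a function $g$ such that, for all integers $i\ge0$,
\begin{equation}\label{eq:stein}
\begin{gathered}
\eta\,g(i+1)-i\,g(i)=1\{i\in B\}-\Po_\eta(B),\\
|g(i)|\le\min(1,\eta^{-1/2}),\qquad|g(i+1)-g(i)|\le1/\eta .
\end{gathered}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Formula~\eqref{eq:mean} is~\eqref{eq:anyscale} with $t=r$. We deduce the rest from
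Theorem~\ref{thm:parts}, after checking~\eqref{eq:weak}.

The left side of~\eqref{eq:hyp} is a sum of four nonnegative terms, so each tends to
zero. The first two give $\eta\kappa\to0$. The product of the last two is
\[
\frac{\eta^2}{1+\eta J}\cdot\frac{\delta}{\sqrt{1-\rho}} .
\]
If $\eta\ge1$, then $(1+\eta)\delta/\sqrt{1-\rho}$ is at most a constant times this
product, because $J=O(1)$. If $\eta<1$, it is at most $2\delta/(1-\rho)$. Both bounds
tend to zero, which proves~\eqref{eq:weak}.

Since $E[N^*g(N^*)]=\eta J\,E[g(N^*+1)]$, equation~\eqref{eq:stein} gives
$\dtv(N^*,\Po_\eta)\le\sqrt\eta\,|J-1|$. Hence, by Theorem~\ref{thm:parts},
\[
\dtv(N_\rho,N^*)\le P(N_\rho\ne W)+\dtv(W,\Po_\eta)+\sqrt\eta\,|J-1|
=o(1)+O\big(\eta\kappa+\sqrt{\eta\kappa}\big),
\]
which tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:parts}}

\paragraph{Part (i).} Fix $b\in(0,1)$ and let $h=br/(1+\eta)$. By A2 and~\eqref{eq:D},
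$D=O_p(\delta)$. By hypothesis $\delta=o(h)$, so $P(2D>h)\to0$. When $2D\le h$, the two
screens can disagree on $\alpha$ only if $|\theta_\alpha-r|\le h$. By A1(b)
and~\eqref{eq:cap}, such a pair exists with probability at most
\[
K\binom p2\big[c(r+h)-c(r-h)\big]=O(\eta h/r)=O(b).
\]
As $b$ is arbitrary, (i) follows.

\paragraph{Part (ii).} Let $I_\alpha=1\{\theta_\alpha<r\}$ and
$W_\alpha=\sum_{\beta\subset A_\alpha}I_\beta$. For independent uniform scores, two
distinct indicators are independent, even if the pairs share an index (condition on the
shared score). So A1(b) gives $E[I_\beta]\le KP_0$, and $E[I_\alpha I_\beta]\le KP_0^2$
for $\beta\ne\alpha$. At most $4lp$ pairs are not contained in $A_\alpha$, whence
\[
P_0\,E[W-W_\alpha]+E\big[I_\alpha(W-1-W_\alpha)\big]\le8Klp\,P_0^2 ,
\]
where both random variables are nonnegative. By~\eqref{eq:stein},
\[
P(W\in B)-\Po_\eta(B)=\sum_\alpha E\big[P_0\,g(W+1)-I_\alpha\,g(W)\big].
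\]
In the term indexed by $\alpha$, replace both $g(W+1)$ and $g(W)$ by $g(W_\alpha+1)$.
This changes the term by at most $8Klp\,P_0^2/\eta$. What remains is
$E[(P_0-I_\alpha)\,g(W_\alpha+1)]$, and conditioning on $\bU_{A_\alpha}$ bounds its
absolute value by $\varepsilon_\alpha P_0$. Summing and using~\eqref{eq:eps},
\[
|P(W\in B)-\Po_\eta(B)|\le8Klp\,P_0+\eta\avg_\alpha\varepsilon_\alpha=O(\eta\kappa).
\]

\paragraph{Part (iii).} Because $J$ does not depend on the screening level, we may read
it off from~\eqref{eq:anyscale} at the radius $t=\sqrt\kappa$. As $J=O(1)$, we may
assume that $t\le1/(16d)$. Note that $1/p\le l/p\le t^2$.

We first bound $P(D>1/2)$, using a differential inequality for a moment generating
function in the manner of~\cite{Chat}. Let $\psi(\bu)$ be an entry of
$\pm(\bu\bu^\top-\bI/d)$, so that $|\psi|\le1$ and $\int\psi\,d\nu=0$. Set
\[
\psi_\alpha=\tfrac12[\psi(\bU_j)+\psi(\bU_k)],\qquad
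S=\frac1p\sum_{i=1}^p\psi(\bU_i)=\avg_\alpha\psi_\alpha,\qquad
S_\alpha=\frac1p\sum_{i\in A_\alpha}\psi(\bU_i).
\]
Then $|E[\psi_\alpha\mid\bU_{A_\alpha}]|\le\varepsilon_\alpha$. Also
$|S-S_\alpha|\le4t^2$, so $e^{xS_\alpha}=e^{xS}[1+O(t)]$ for $0\le x\le1/t$. On this
range, by~\eqref{eq:eps}, the function $m(x)=E[e^{xS}]$ satisfies
\[
m'(x)=\avg_\alpha E[\psi_\alpha e^{xS_\alpha}]+O(t)\,m(x)=O(\kappa+t)\,m(x)=O(t)\,m(x).
\]
Thus $m(1/t)=O(1)$. By~\eqref{eq:D} and $d/p\le1/4$, the event $D>1/2$ forces
$S>1/(4d^2)$ for one of the $2d^2$ choices of $\psi$. Markov's inequality
and~\eqref{eq:cap} give
\begin{equation}\label{eq:bad}
P(D>1/2)=O\big(e^{-1/(4d^2t)}\big)=O\big(t\,c(t)\big).
\end{equation}

Next we replace $\bG_j$ by an invertible matrix that depends only on $\bU_{A_\alpha}$.
Let
\[
\bQ_\alpha=\frac dp\Big(\bI+\sum_{i\in A_\alpha}\bU_i\bU_i^\top\Big),\qquad
\hat\theta_\alpha=\theta(\bU_j,\bQ_\alpha^{-1}\bU_k).
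\]
If $\bQ_\alpha$ were fixed and $\bU_j,\bU_k$ were independent and uniform, then
integrating over $\bU_j$ first would give $P(\hat\theta_\alpha<y)=c(y)$; this is the
observation behind the exact p-values of~\cite{NRR}. Conditioning on $\bU_{A_\alpha}$
therefore shows that
\begin{equation}\label{eq:hat}
|P(\hat\theta_\alpha<y)-c(y)|\le\varepsilon_\alpha\,c(y),\qquad y\ge0 .
\end{equation}
We have $\|\bQ_\alpha-\bG_j\|\le4dt^2$. If $D\le1/2$, then $\|\bG_j^{-1}\|\le2$,
and~\eqref{eq:angle} gives $|\tilde\theta_\alpha-\hat\theta_\alpha|\le h$, where
$h=16dt^2\le t$. Hence
\[
P(\hat\theta_\alpha<t-h)-P(D>1/2)\le P(\tilde\theta_\alpha<t)
\le P(\hat\theta_\alpha<t+h)+P(D>1/2).
\]
By~\eqref{eq:cap}, \eqref{eq:bad} and~\eqref{eq:hat}, both ends equal
$c(t)[1+O(\varepsilon_\alpha+t)]$. Averaging over $\alpha$ with~\eqref{eq:eps} and
comparing with~\eqref{eq:anyscale} gives $J=1+O(t)$. \qed

\subsection{Proof of Proposition~\ref{prop:A1}}

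\paragraph{Part (i).} Take $n=9$ and independent centered Gaussian rows with unit
variances. Let $\mathbf{\Sigma}_{12}=1-1/p$, and let all other pairs be uncorrelated.
The density of $\mathbb{X}$ is smooth and at most $[p/(2\pi)^p]^{n/2}\le1$. The first
two columns differ by $O_p(p^{-1/2})$, and $D=O_p(p^{-1/2})$ because
$\bU_2,\dots,\bU_p$ are independent. The deterministic bound~\eqref{eq:D} then gives
$\tilde\theta_{\{1,2\}}=O_p(p^{-1/2})$.

Suppose that~\eqref{eq:mean} holds for every sequence of levels. The constant level
$1/2$ gives $J=O(1)$. At the level $\rho=\cos(p^{-1/3})$ we have $\eta\asymp p^{-1/3}$,
so~\eqref{eq:mean} gives $E[N_\rho]\to0$. But at this level $\{1,2\}$ is a discovery
with probability tending to one, a contradiction.

\paragraph{Part (ii).} Let $L$ bound the variance inflation factors. The scores do not
depend on the location, the column scales or the radial part of the elliptical law. We
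may therefore take them to be the normalized columns of a $d\times p$ matrix with
independent $N(0,\mathbf{\Sigma})$ rows, where $\mathbf{\Sigma}$ has unit diagonal.

Each coordinate of a row has conditional variance at least $1/L$ given any set of other
coordinates. So the inverse of a $4\times4$ principal submatrix of $\mathbf{\Sigma}$ has
trace at most $4L$, and the eigenvalues of the submatrix lie in $[1/(4L),4]$. The joint
density of four columns is thus at most a constant times that of four independent
$N(0,4\bI)$ vectors. Normalizing the columns gives~(b).

Given the other columns, column $j$ is a positive multiple of an $N(\bw,\bI)$ vector.
Here $\bw$ is a linear combination of the other columns, with law $N(0,\tau^2\bI)$ and
$\tau^2\le L$. The conditional density of $\bU_j$ is
\[
q_{\bw}(\bu)=C_d\int_0^\infty x^{d-1}e^{-\|x\bu-\bw\|^2/2}dx ,
\]
where $C_d$ depends only on $d$. On the sphere, the norm of its gradient is at most a
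constant times $\int_0^\infty x^de^{-(x-\|\bw\|)^2/4}dx=O\big((1+\|\bw\|)^d\big)$.
Rotating all columns preserves their joint law and $\|\bw\|$, and rotates
$\tilde\bU_k^{-j}$. Hence $\tilde\bU_k^{-j}$ is uniform and independent of $\|\bw\|$. It
follows that $\tilde f_\alpha(\bu,\bv)=E[q_{\bw}(\bu)\mid\tilde\bU_k^{-j}=\bv]$ is
Lipschitz in $\bu$ with constant $O\big(E(1+\|\bw\|)^d\big)$. This is bounded in terms
of $n$ and $L$, which proves~(a). \qed

\end{document}
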